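# Garlands of lattices and monotone interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Choquet integral extends a function from the vertices of a cube to the whole cube by writing each point as a convex combination of vertices, and it preserves monotonicity. We ask on which other structures this can be done. We consider subsets of $\{0,1\}^n$ with a full-dimensional convex hull, a class containing all finite inf-semilattices. Up to reflection of coordinates, the answer is: exactly on products of *garlands*, that is, of trees whose edges are replaced by distributive lattices. We also give a characterization by excluded projections.

We then determine all monotone interpolations on these structures. They are parametrized by copulas, or by slightly more general functions, and every branching factor is forced to be independent of the others.

As an application, let $L$ be a finite lattice. Its bipolar extension has a monotone interpolation on its convex hull if and only if $L$ is distributive. With three or more poles, one exists if and only if $L$ is distributive and its bipolar extension is a regular mosaic, and it is then unique.

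**Keywords:** interpolation, Choquet integral, semilattice, bipolar structure, copula, median graph

## 1 Introduction

A capacity on a finite set is a nondecreasing function on the vertices of a cube, and its Choquet integral, or Lovász extension [13], is a nondecreasing function on the whole cube. One passes from the first to the second by writing each point as a convex combination of vertices, and averaging the known values with the same weights. Owen's multilinear extension [16] arises in the same way from other weights. In decision making, monotonicity is indispensable: better scores must not produce a worse evaluation.

Following Koshevoy [12], Grabisch and Labreuche [7] carry the Choquet integral to distributive lattices. They also attach to every inf-semilattice $L$ a *bipolar extension* $\widetilde L$, made of the pairs of disjoint elements of $L$. Their interpolation on $\widetilde L$ is more restricted than this construction. It requires $L$ to be distributive and $\widetilde L$ to be a *regular mosaic*, and it lives on a union of tiles which is in general not convex. To see which restrictions belong to the problem itself, we ask:

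> *Which finite inf-semilattices have a monotone interpolation on their convex hull, and what are all these interpolations?*

The closest earlier results concern the Boolean lattice. Kolesárová [10] replaced the minimum by another operator in the Möbius expression of the Choquet integral. She characterized the suitable binary operators and showed that all 3-copulas are suitable. Kolesárová, Stupňanová and Beganová [11] treated any number of criteria, using volumes of boxes. For general set systems, Faigle and Grabisch [6] defined a Choquet integral and observed that it need not be monotone. Related questions have been studied in numerical analysis and geometry: Dahmen, DeVore and Micchelli [4] proved that monotone boundary data have no linear monotone extension operator, Brandts et al. [3] classified the nonobtuse binary triangulations of the cube, and Baumbach and Winter [2] classified the polytopes with polynomial barycentric coordinates. To our knowledge, the question above has not been considered.

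The paper has two aims. The first is to characterize the full-dimensional set systems having a monotone interpolation (Theorem 1). The second is to list all such interpolations (Theorems 2 and 3). Throughout, an interpolation uses convex weights whose barycenter is the given point. No formula, continuity or piecewise linearity is assumed. It follows that regular mosaics are not needed for two poles, whereas they are exactly what is needed for three (Theorems 4 and 5).

The argument borrows couplings from Strassen [17], signed graphs from Harary [8], and the notion of crossing coordinates from the theory of median graphs (see [1]).

Section 2 sets up the tools. Section 3 solves the existence problem, and Section 4 describes all solutions. Section 5 applies the results to bipolar and multipolar extensions.

## 2 Preliminaries

We fix a finite set $N$ of $n\ge1$ coordinates. We write $1_A$ for the indicator vector of $A\subseteq N$, $1_i$ for the unit vectors, and $\mathbf 0,\mathbf 1$ for the constant vectors.

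### 2.1 Systems, lattices, and links

**Definition 1.** A *system* is a set $V\subseteq\{0,1\}^N$ whose convex hull $Q(V)$ has nonempty interior in $\mathbb R^N$. Both $V$ and $Q(V)$ are ordered coordinatewise.

Products of systems are systems. So are the *projections* $V_S:=\{v_S\mid v\in V\}$, where $v_S$ is the restriction of $v$ to a nonempty $S\subseteq N$. So are the *reflections* of $V$, obtained by replacing $v_i$ by $1-v_i$ for some coordinates $i$.

Let $L$ be a finite inf-semilattice, always assumed to have at least two elements. Let $\mathcal J(L)$ be the set of its join-irreducible elements (those covering exactly one element), and put $\eta(x):=\{j\in\mathcal J(L)\mid j\le x\}$. The map $x\mapsto 1_{\eta(x)}$ is an order embedding which preserves infima. Its image contains $\mathbf 0$ and the linearly independent vectors $1_{\eta(j)}$, so it is a system. We identify $L$ with it.

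For a finite poset $P$, let $\mathcal D(P)$ and $\mathcal C(P)$ be the sets of nonincreasing maps from $P$ to $\{0,1\}$ and to $[0,1]$. Then $Q(\mathcal D(P))=\mathcal C(P)$. A distributive lattice $L$ is the system $\mathcal D(\mathcal J(L))$, and $Q(L)$ is its geometric realization in the sense of [7].

Two coordinates $i\ne j$ of a system $V$ *cross* if $V_{\{i,j\}}=\{0,1\}^2$. Otherwise they are *linked*, and by full dimension exactly one pattern is missing from $V_{\{i,j\}}$. The *sign* $\sigma_{ij}$ of the link is $+1$ if this pattern is $01$ or $10$, and $-1$ if it is $00$ or $11$. The links form a graph $G(V)$ on $N$, and we call $V$ *connected* if $G(V)$ is connected.

The sign of a path or cycle is the product of the signs of its links. Reflecting a coordinate changes the signs of all its links, so signs of cycles do not change. A *tripod* is a triangle of $G(V)$ with negative sign.

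The system $V$ is *median* if it contains every vector of $\{0,1\}^N$ that avoids all the missing patterns. A median system is the product of its projections on the components of $G(V)$.

**Lemma 1.** *Let $V$ be a system.*

1. *A negative chordless cycle of $G(V)$ has odd length, and after a reflection all its links miss the pattern $11$. In particular, the projection on a tripod $\{a,b,c\}$ is a reflection of $\{\mathbf 0,1_a,1_b,1_c\}$, which we call its standard form.*
2. *If $V$ is median and has no negative chordless cycle, it is a reflection of some $\mathcal D(P)$.*

**Proof.** (1) Suppose that the length is at least 4, and let $h,i,j$ be consecutive. The patterns missing on $\{h,i\}$ and $\{i,j\}$ give the same value to $i$, since otherwise $h$ and $j$ would be linked. Reflect so that this value is 1 for every $i$. Then all links miss $11$, and the length is odd because the cycle is negative.

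For a triangle, reflect so that all three signs are $-1$. If $\{a,b\}$ missed $11$ and $\{a,c\}$ missed $00$, we would have $v_b\le1-v_a\le v_c$ on $V$, and $\sigma_{bc}=+1$. So the three links miss the same pattern. Reflecting all three coordinates if necessary, it is $11$. The four remaining vectors all occur, by full dimension.

(2) A shortest negative cycle is chordless, so there is no negative cycle. Reflect so that the links of a spanning forest are positive. Then all links are positive. Put $i\le j$ when $v_i\ge v_j$ for all $v\in V$. This defines a poset $P$, and $V=\mathcal D(P)$ since $V$ is median. ∎

### 2.2 Monotone interpolations

**Definition 2.** An *interpolation* on a system $V$ assigns to each $f\in Q(V)$ a probability distribution $p_f$ on $V$ with $\sum_v p_f(v)\,v=f$. It extends each $F:V\to\mathbb R$ to
$$\overline F(f):=\sum_{v\in V}p_f(v)F(v).$$
It is *monotone* if $\overline F$ is nondecreasing whenever $F$ is.

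We denote by $X$ a random vector with law $p_f$, and by $\Pr_f$ the corresponding probabilities. Relations between random variables are meant almost surely.

We use Strassen's theorem [17] in the following form. If $p,q$ are distributions on a finite poset, and every nondecreasing function has at least as large a mean under $q$ as under $p$, then $p$ and $q$ have a coupling $(X,Y)$ with $X\le Y$.

**Lemma 2.** *An interpolation is monotone if and only if, for all $f,g\in Q(V)$, there is a coupling $(X,Y)$ of $p_f$ and $p_g$ such that, for all $i$,*
$$f_i\le g_i\ \Rightarrow\ X_i\le Y_i,\qquad f_i\ge g_i\ \Rightarrow\ X_i\ge Y_i.\tag{1}$$

**Proof.** The condition is clearly sufficient. Conversely, let $p$ be monotone. Let $W(f,g)$ be the minimum of $\mathbb E\|X-Y\|_1$ over all couplings. This is the Kantorovich distance between $p_f$ and $p_g$, so it satisfies the triangle inequality. We have $\mathbb E|X_i-Y_i|\ge|f_i-g_i|$, with equality exactly when (1) holds for $i$. It therefore suffices to prove
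$$W(f,g)\le\|f-g\|_1.\tag{2}$$

If $g=f+t1_i$ with $t\ge0$, Strassen's theorem gives a coupling with $X\le Y$. Comparing means, we get $Y-X\in\{\mathbf 0,1_i\}$ and $\mathbb E\|X-Y\|_1=t$. Call *staircase* a polygonal path in $Q(V)$ whose segments are parallel to the axes. Then $W(f,g)$ is at most the length of any staircase from $f$ to $g$. Two interior points are joined by a staircase of length $\|f-g\|_1$, obtained by following the segment between them closely. Hence (2) holds in the interior.

Next, consider the graph on $V$ in which two vectors are adjacent when they differ in one coordinate. Let $K$ be one of its components. By the coupling above, $p_f(K)$ is constant along staircases, hence on the interior. For $v\in K$ we have
$$p_f(v)\ge1-\mathbb E\|X-v\|_1=1-\|f-v\|_1 .$$
Letting $f$ tend to $v$ shows that the constant is 1. So there is only one component.

Now let $f$ be arbitrary, and take $v$ with $p_f(v)>0$. Carry a small mass $\varepsilon$ from $v$ to each other element of $V$, along the edges of this graph. The barycenter traces a staircase of length $O(\varepsilon)$. It ends at a convex combination with all weights positive, which is an interior point. The triangle inequality, with $\varepsilon\to0$, gives (2) everywhere. ∎

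The following facts are immediate from (1) and (2).

**Proposition 1.** *Let $p$ be a monotone interpolation on $V$.*

1. *The map $f\mapsto p_f$ is continuous.*
2. *(Locality.) The law of $X_S$ depends only on $f_S$, and it defines a monotone interpolation on $V_S$.*
3. *Reflecting coordinates turns $p$ into a monotone interpolation on the reflected system.*
4. *If $p'$ is a monotone interpolation on $V'$, then $(f,g)\mapsto p_f\otimes p'_g$ is one on $V\times V'$.*

## 3 Existence of a monotone interpolation

### 3.1 Garlands

**Definition 3.** Let $T$ be a finite rooted tree, and write $e'<e$ if the edge $e'\ne e$ lies between the root and the edge $e$. Let $N$ be the disjoint union of nonempty posets $P_e$, one for each edge. For $d\in\mathcal D(P_e)$, let $[e,d]$ be the vector equal to $d$ on $P_e$, to 1 on $P_{e'}$ for $e'<e$, and to 0 elsewhere. The set of all vectors $[e,d]$ is a *garland*.

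Thus each edge $e$ is replaced by the distributive lattice $\mathcal D(P_e)$. We identify the lower and upper nodes of $e$ with $[e,\mathbf 0]$ and $[e,\mathbf 1]$. Differences of elements span every $\mathbb R^{P_e}$, so a garland is a system.

**Proposition 2.** *On a garland, the formula*
$$\overline F(f)=F(\mathbf 0)+\sum_e\int_0^1\Big(F\big([e,1_{\{j\in P_e\mid f_j\ge t\}}]\big)-F\big([e,\mathbf 0]\big)\Big)\,dt\tag{3}$$
*defines a monotone interpolation, with at most $n+1$ nonzero weights at each point.*

**Proof.** The right side is linear in $F$. It reproduces constants and coordinate functions, and it is nondecreasing in $f$ when $F$ is nondecreasing. Apart from the root, it involves at most $|P_e|$ vectors for each edge $e$, namely those given by the nonempty level sets of $f$ on $P_e$, including $P_e$ itself.

It remains to show that the weights are nonnegative. This is clear for elements which are not nodes. The weight of the upper node $u$ of an edge $e$ is
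$$\min_{P_e}f-\sum_{e'\text{ with lower node }u}\ \max_{P_{e'}}f .$$
For the root, the first term is replaced by 1. This function of $f$ is concave and is nonnegative on $V$. Hence it is nonnegative on $Q(V)$. ∎

When $T$ has one edge, (3) is the natural extension of [7].

### 3.2 Aligned coordinates

In this subsection $p$ is a monotone interpolation on $V$. Call two coordinates $i\ne j$ *aligned* if one of the following holds for all $f\in Q(V)$:
$$\Pr\nolimits_f(X_i=X_j=1)=\min(f_i,f_j),\qquad\text{or}\qquad \Pr\nolimits_f(X_i=X_j=1)=\max(f_i+f_j-1,0).$$
We put $\tau_{ij}=+1$ in the first case and $\tau_{ij}=-1$ in the second. The two expressions differ at interior points, so the cases exclude each other. Reflecting $i$ changes the sign of $\tau_{ij}$. Linked coordinates are aligned, with $\tau_{ij}=\sigma_{ij}$.

**Lemma 3.** *Let the segment $[v,w]$ be an edge of the polytope $Q(V)$, with $v_i\ne w_i$ and $v_j\ne w_j$. Then $i,j$ are aligned, and $\tau_{ij}=+1$ if and only if $v_i=v_j$.*

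**Proof.** By reflection, assume $v=\mathbf 0$. Let $g\in Q(V)$, say with $g_i\le g_j$, and put $f:=g_iw$. Since $f$ lies on the edge, $p_f$ is carried by $\{\mathbf 0,w\}$, so $X_i=X_j$. In the coupling (1) we have $Y_i=X_i=X_j\le Y_j$. Thus $Y_i=Y_j=1$ with probability $g_i$. ∎

**Lemma 4.** *The system $V$ is median. The ends of a chordless path of $G(V)$ are aligned, with the sign of the path.*

**Proof.** Suppose that $w\notin V$ avoids all missing patterns. Take a minimal $S$ with $w_S\notin V_S$, so that $k:=|S|\ge3$. Reflect so that $w=\mathbf 0$. By minimality,
$$V_S\text{ contains all the unit vectors, but not }\mathbf 0.\tag{4}$$
We show that such a system has no monotone interpolation, which contradicts locality.

The inequality $\sum_i f_i\ge1$ defines a face of $Q(V_S)$, namely the simplex of the unit vectors. By Lemma 3, $\tau_{ij}=-1$ for all $i\neq j$ in $S$. Take an interior point $f$ so close to $(1/k,\dots,1/k)$ that all sums $f_i+f_j$ are less than 1. Then no two of the $X_i$ equal 1, so $\sum_if_i\le1$. This is impossible at an interior point.

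For the second claim, project on the path and reflect so that its links are positive. The projection is median by the first claim, so it contains $\mathbf 0$ and $\mathbf 1$. Each link gives a valid inequality between two consecutive coordinates. The face on which all these inequalities are tight is the segment $[\mathbf 0,\mathbf 1]$. Lemma 3 applies. ∎

The next argument is a version of Dall'Aglio's observation [5] that three variables can only exceptionally be pairwise countermonotone.

**Lemma 5.** *If $a,b,c$ are pairwise aligned and $\tau_{ab}\tau_{bc}\tau_{ac}=-1$, then $\{a,b,c\}$ is a tripod.*

**Proof.** Reflect so that all three signs are $-1$, and let $f$ be interior. If $f_a+f_b\le1\le f_a+f_c$, then $X_b\le1-X_a\le X_c$. Hence
$$\Pr\nolimits_f(X_b=X_c=1)=f_b>\max(f_b+f_c-1,0),$$
a contradiction. By symmetry, the three pairwise sums are all less than 1 or all greater than 1. The interior is connected, so the same alternative holds throughout it. Therefore the three pairs all miss $11$, or all miss $00$. ∎

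### 3.3 The characterization

We call *obstructions* the following systems and their reflections:

- **(O1)** any system on at least three coordinates containing all unit vectors but not $\mathbf 0$;
- **(O2)** $\{v\in\{0,1\}^{\mathbb Z/k\mathbb Z}\mid v_i+v_{i+1}\le1\text{ for all }i\}$, for odd $k\ge5$;
- **(O3)** $\{v\in\{0,1\}^{\{a,b,c,d\}}\mid v_a+v_b+v_c\le1,\ v_c+v_d\le1\}$;
- **(O4)** the subset of (O3) defined by $v_b\le v_d$.

**Theorem 1.** *For a system $V$, in particular for a finite inf-semilattice, the following are equivalent.*

1. *$V$ has a monotone interpolation.*
2. *No projection of $V$ is an obstruction.*
3. *$V$ is a reflection of a product of garlands.*

**Proof.** (3)⇒(1) follows from Propositions 1 and 2.

(1)⇒(2). By Proposition 1, it suffices to show that the listed systems have no monotone interpolation. For (O1) this was done in the proof of Lemma 4. In (O2), the coordinates 0 and 2 are joined by two chordless paths of opposite signs, which contradicts Lemma 4. The same holds in (O4), with the paths $a,b,d$ and $a,c,d$. In (O3), the paths through $c$ give $\tau_{ad}=\tau_{bd}=+1$, while $\tau_{ab}=-1$. By Lemma 5, $\{a,b,d\}$ would be a tripod, but $a$ and $d$ cross.

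(2)⇒(3). The derivation of (4) shows that a non-median system has a projection of type (O1). Hence $V$ and all its projections are median. In particular $V$ is a product of connected systems, and we may assume that $V$ is connected.

*Step 1. Let $\{a,b,c\}$ be a tripod and $d$ another coordinate. If $d$ crosses two members, it crosses the third. If it crosses only $a$, then $\{d,b,c\}$ is a tripod. If it crosses none, it forms a tripod with two of them.*

Put the tripod in standard form. Suppose that $d$ crosses $a$ and is linked to $c$. The vectors with $v_a=1$ have $v_b=v_c=0$, and they give both values to $d$. So a pattern missing on $\{b,d\}$ or $\{c,d\}$ gives the value 1 to $b$ or $c$, respectively. Reflect $d$ so that $v_c+v_d\le1$.

If $d$ crosses $b$, the projection on $\{a,b,c,d\}$, being median, is (O3). If $\sigma_{bd}=+1$, it is (O4). Hence $\sigma_{bd}=-1$, and $\{d,b,c\}$ is a tripod. This proves the first two claims. The third holds because the signs of the four triangles on $\{a,b,c,d\}$ have product $+1$.

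*Step 2. No coordinate crosses two members of a tripod.*

Let $D$ be the set of coordinates crossing all of $a,b,c$. By Step 1, every $j\notin D$ lies in a tripod whose other two members are among $a,b,c$. By Step 1 again, every element of $D$ crosses $j$. So no link leaves $D$. Since $V$ is connected and $a\notin D$, the set $D$ is empty. The claim now follows from Step 1.

*Step 3. Normalization of the signs.*

Call *blocks* the components of the graph on $N$ whose edges are the crossing pairs. By Steps 1 and 2, a tripod remains a tripod when one member is replaced by a coordinate crossing it, hence by any member of its block. In particular, the members of a tripod lie in three distinct blocks.

If there is only one block, there is no tripod. By Lemma 1(1) and the exclusion of (O2), there is no negative chordless cycle. By Lemma 1(2), $V$ is a reflection of a garland with one edge.

Assume now that there are several blocks. Coordinates in distinct blocks are linked. Let $i,j$ be crossing members of a block $B$, and let $h,k\notin B$ be distinct. Then
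$$\sigma_{ih}\sigma_{ik}=\sigma_{jh}\sigma_{jk}.\tag{5}$$
Indeed, if $h,k$ are linked, then $\{i,h,k\}$ is a tripod exactly when $\{j,h,k\}$ is. If $h,k$ cross, then $i,h,j,k$ is a chordless 4-cycle, which is positive by Lemma 1(1). By the definition of a block, (5) extends to all $i,j\in B$.

Fix $k\notin B$, and reflect members of $B$ so that $\sigma_{ik}$ does not depend on $i\in B$. By (5), the same is then true of $\sigma_{ih}$ for each $h\notin B$. Moreover every link $\{i,j\}$ inside $B$ is positive, since $\{i,j,k\}$ is not a tripod. These two properties survive reflections outside $B$ and the reflection of $B$ as a whole. So we may assume them for all blocks.

*Step 4. Construction of the tree.*

Let $B\ne B'$ be blocks. We claim that all pairs $(i,k)\in B\times B'$ miss the same pattern. By symmetry, it suffices to compare $(i,k)$ and $(j,k)$ when $i,j$ cross. Their missing patterns have the same sign, so they are either equal or of the form $(\alpha,\beta)$ and $(1-\alpha,1-\beta)$. In the second case, a vector with $(v_i,v_j)=(\alpha,1-\alpha)$ would have no possible value at $k$. This proves the claim.

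Choose $w\in V$ and one representative in each block. Reflect each block at whose representative $w$ equals 1. Now the pattern missing between two blocks is never $00$.

Write $B<B'$ if $v_i\ge v_k$ for all $v\in V$, $i\in B$ and $k\in B'$. This is a strict partial order on the blocks, and incomparable blocks miss $11$. No coordinate vanishes identically, so the blocks below a given block form a chain. Hence the blocks are the edges of a rooted tree, ordered as in Definition 3.

The links inside $B$ define a poset $P_B$. Since $V$ is median, a vector $v$ belongs to $V$ exactly when:

- $v_B\in\mathcal D(P_B)$ for every $B$;
- the blocks with $v_B\ne\mathbf 0$ form a chain;
- $v_B=\mathbf 1$ whenever $B<B'$ and $v_{B'}\neq\mathbf 0$.

These conditions describe a garland. ∎

**Example 1.** Attach two pendant edges, in new directions, to a square. If they are attached at opposite corners, we get a garland up to reflection. If they are attached at adjacent corners, we get (O4), and no monotone interpolation exists.

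**Example 2.** The stable sets of a graph form an inf-semilattice $V$, and $G(V)$ is the graph itself, with all links negative. It has a monotone interpolation if and only if every component of the graph is bipartite or complete multipartite.

Indeed, bipartite components are covered by Lemma 1(2), and complete multipartite ones give garlands on a star. Conversely, (O3) excludes an induced triangle with a pendant edge. By a theorem of Olariu [15], every component of such a graph is triangle-free or complete multipartite. The triangle-free components are bipartite because (O2) is excluded.

## 4 Description of all monotone interpolations

### 4.1 Connected systems

**Proposition 3.** *A connected system has at most one monotone interpolation. For this interpolation and each $f$, every function on $V$ agrees with an affine function on the support of $p_f$.*

**Proof.** By Lemma 4, all pairs are aligned, with signs determined by $V$. Fix $f$. If $\tau_{ij}=+1$, then $X_iX_j$ equals $X_i$ when $f_i\le f_j$, and $X_j$ otherwise. If $\tau_{ij}=-1$, it equals 0 when $f_i+f_j\le1$, and $X_i+X_j-1$ otherwise.

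Any $F:V\to\mathbb R$ is a polynomial. These rules, with $X_i^2=X_i$, reduce $F(X)$ to $\ell(X)$, where $\ell$ is an affine function depending only on $V$, $f$ and $F$. Hence $\overline F(f)=\ell(f)$. ∎

The next lemma uses Cauchy's equation in the way familiar from the characterization of linear opinion pools [14].

**Lemma 6.** *Let $V=V'\times V''$, where $V'$ is connected and has a tripod. Under any monotone interpolation on $V$, the components $X'$ and $X''$ of $X$ are independent.*

**Proof.** Fix $g\in Q(V'')$ and $w\in V''$, and let $Z$ be the indicator of $X''=w$. Let $i$ be a coordinate of $V'$. By locality, the covariance of $X_i$ and $Z$ under $p_{(f,g)}$ is a function $\kappa_i(f_i)$ of $f_i$ alone. It is continuous on $[0,1]$ and vanishes at 0 and 1. We show that $\kappa_i=0$, a property unaffected by reflections.

Put a tripod $\{a,b,c\}$ in standard form. For $r,s\ge0$ with $r+s\le1$, there is $f\in Q(V')$ with $(f_a,f_b,f_c)=(r,s,1-r-s)$. Then $X_a+X_b+X_c=1$, so
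$$\kappa_a(r)+\kappa_b(s)+\kappa_c(1-r-s)=0.$$
Taking $s=0$, and then $r=0$, gives $\kappa_a(t)=-\kappa_c(1-t)=\kappa_b(t)$. Therefore $\kappa_a(r)+\kappa_a(s)=\kappa_a(r+s)$. By continuity, $\kappa_a(t)=t\,\kappa_a(1)=0$.

If $i,j$ are linked, reflect so that $v_i\le v_j$ on $V'$. For each $t$ there is $f\in Q(V')$ with $f_i=f_j=t$, and then $X_i=X_j$. So $\kappa_i=0$ if and only if $\kappa_j=0$. Since $V'$ is connected, all $\kappa_i$ vanish.

Thus every affine function of $X'$ is uncorrelated with $Z$. By Proposition 3, so is every function of $X'$. ∎

### 4.2 Distributive lattices

Let $P$ be a poset with connected components $P_1,\dots,P_l$, and let $C:[0,1]^l\to[0,1]$. The *$C$-volume* of a nonempty box $\prod_k(\alpha_k,\beta_k]$ is the alternating sum of the values of $C$ at its corners, with positive sign at $\beta$. The empty box has volume 0. Volume is finitely additive.

**Definition 4.** The function $C$ is *$P$-admissible* if:

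- **(a)** $C(t)=0$ whenever some $t_k=0$, and $C(t)=t_k$ whenever all the other arguments equal 1;
- **(b)** a box has nonnegative $C$-volume whenever at most one index $k$ satisfies both $|P_k|=1$ and $0<\alpha_k<\beta_k<1$.

An *$l$-copula* is a function satisfying (a) for which all boxes have nonnegative volume. Equivalently, it is the joint distribution function of $l$ variables that are uniform on $[0,1]$. Copulas are always admissible. If at most one $P_k$ is a singleton, they are the only admissible functions.

The Möbius transform $m$ of $F:\mathcal D(P)\to\mathbb R$ is defined by $F(v)=\sum_{w\le v}m(w)$. An empty minimum is 1 and an empty maximum is 0.

**Theorem 2.** *The monotone interpolations on $\mathcal D(P)$ correspond bijectively to the $P$-admissible functions, through*
$$\overline F(f)=\sum_{v\in\mathcal D(P)}m(v)\,C\Big(\min_{j\in P_1,\,v_j=1}f_j,\ \dots,\ \min_{j\in P_l,\,v_j=1}f_j\Big).\tag{6}$$

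When $P$ is an antichain, (6) is the construction of [10, 11], where the use of volumes also originates.

**Proof.** For $f\in\mathcal C(P)$ and $u\in(0,1]^l$, define $x(f,u)\in\mathcal D(P)$ by giving the value 1 to $j\in P_k$ exactly when $u_k\le f_j$. The set of $u$ with $x(f,u)=v$ is the box
$$R(f,v)=\prod_k(\alpha_k,\beta_k],\qquad \alpha_k=\max_{j\in P_k,\,v_j=0}f_j,\quad\beta_k=\min_{j\in P_k,\,v_j=1}f_j .$$
The boxes $R(f,w)$ with $w\ge v$ partition $\prod_k(0,\beta_k]$. Hence, when (a) holds, (6) is equivalent to
$$p_f(v)=\text{the }C\text{-volume of }R(f,v).\tag{7}$$

Let $C$ be admissible. The weights (7) are nonnegative by (b). By (a), they have sum 1 and barycenter $f$. To prove monotonicity, it suffices to treat $f\le g$ differing on a single component. The values of $f$ and $g$ cut $(0,1]^l$ into a grid of boxes, and (b) applies to each of them. Choose one at random, with probability equal to its volume, and let $U$ be its upper corner. Then $x(f,U)\le x(g,U)$ is a coupling of $p_f$ and $p_g$.

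Conversely, let $p$ be monotone. For $t\in[0,1]^l$, let $f^t$ be equal to $t_k$ on $P_k$, and put $C(t):=p_{f^t}(\mathbf 1)$. This choice is forced by (6). Under $p_{f^t}$, comparable coordinates of $X$ are equal, so $X$ is constant on each $P_k$. This gives (a). By locality, for $K\subseteq\{1,\dots,l\}$ and elements $j_k\in P_k$ we also get
$$\Pr\nolimits_f(X_{j_k}=1\text{ for all }k\in K)=C(t),\tag{8}$$
where $t_k=f_{j_k}$ for $k\in K$, and $t_k=1$ otherwise.

By Lemma 4, inside $P_k$ the inequality $f_i\le f_j$ implies $X_i\le X_j$. Let $i$ attain $\beta_k$ and $j$ attain $\alpha_k$, reading $X_i=1$ or $X_j=0$ if the corresponding index set is empty. Then the indicator of the event "$X=v$ on $P_k$" equals $X_i(1-X_j)$. This is $X_i-X_j$ if $\alpha_k<\beta_k$, and 0 otherwise. Multiplying over $k$ and using (8), we obtain (7).

It remains to check (b). If $|P_k|\ge2$, any side $(\alpha,\beta]$ can be realized: take $v$ nonconstant on $P_k$, and put $f=\beta$ where $v=1$ and $f=\alpha$ where $v=0$. If $|P_k|=1$, the sides $(0,\beta]$ and $(\alpha,1]$ can be realized. So a box with no exceptional index is some $R(f,v)$, and its volume is nonnegative.

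Suppose that there is one exceptional index, with $P_k=\{j\}$ and side $(\alpha,\beta]$. The volume is then $p_g(v)-p_f(v)$, where $v_j=1$, $f_j=\alpha$, $g_j=\beta$, and $f=g$ elsewhere. In the coupling (1), $X=v$ implies $Y=v$. Hence this volume is nonnegative too. ∎

### 4.3 The general case

**Theorem 3.** *Let $V$ be a system having a monotone interpolation. After a reflection,*
$$V=\mathcal D(P)\times V_1\times\dots\times V_s,$$
*where each $V_k$ is a connected garland with a tripod, $s\ge0$, and the first factor may be absent. The monotone interpolations on $V$ are exactly the independent products of an interpolation (6) on $\mathcal D(P)$, with $C$ admissible, and of the interpolations (3) on $V_1,\dots,V_s$. There is only one if and only if $P$ has at most one connected component.*

**Proof.** By the proof of Theorem 1, $V$ is a product of connected systems, each a reflection of a garland. A factor without a tripod has no negative chordless cycle, since (O2) is excluded. By Lemma 1(2), it is a reflection of a distributive lattice. These factors together form $\mathcal D(P)$.

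Repeated use of Lemma 6 and locality gives independence. Proposition 3 and Theorem 2 identify the interpolation on each factor, and Proposition 1(4) gives the converse. Finally, the identity is the only admissible function for $l=1$, while the minimum and the product are distinct admissible functions for $l\ge2$. ∎

Call an interpolation *parsimonious* if it uses at most $n+1$ vertices at each point, as the Choquet integral does.

**Corollary 1.** *A system has a parsimonious monotone interpolation if and only if it is a reflection of a garland.*

**Proof.** Sufficiency is Proposition 2. Suppose that $V$ has a monotone interpolation but is not a reflection of a garland. By Theorem 3, every such interpolation is an independent product over two factors, of dimensions $n',n''\ge1$ with $n'+n''=n$. In each factor, take a point lying on no hyperplane spanned by vertices. The support then has at least $(n'+1)(n''+1)>n+1$ elements. ∎

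## 5 Application: bipolar and multipolar extensions

Let $L$ be a finite lattice, and let $J_1,\dots,J_l$ be the connected components of the poset $J:=\mathcal J(L)$. The extension of $L$ with $r$ poles is
$$L^{[r]}:=\{(x_1,\dots,x_r)\in L^r\mid x_q\wedge x_{q'}=\bot\text{ for }q\ne q'\},$$
with the product order. Thus $L^{[1]}=L$, and $L^{[2]}=\widetilde L$ is the bipolar extension of [7]. For distributive $L$, that paper calls $\widetilde L$ a *regular mosaic* if every $J_k$ has a least element.

The inf-semilattice $L^{[r]}$ is a downset of $L^r$. Its join-irreducible elements are the tuples $j^q$, having $j\in J$ in position $q$ and $\bot$ elsewhere. As a system, it consists of the tuples $(v^1,\dots,v^r)\in L^r$ with $\sum_qv^q\le\mathbf 1$. In particular, $L$ is a projection of it.

### 5.1 The unipolar and bipolar cases

Bicapacities are nondecreasing in their first argument and nonincreasing in the second. By Proposition 1(3), this convention gives the same monotone interpolations as the product order.

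**Theorem 4.** *For a finite lattice $L$, the following are equivalent: $L$ has a monotone interpolation; $\widetilde L$ has one; $L$ is distributive. In that case*
$$Q(\widetilde L)=\{(f,g)\in\mathcal C(J)^2\mid f+g\le\mathbf 1\},$$
*and the monotone interpolations on $\widetilde L$ correspond bijectively to the $l$-copulas. If $(U_1,\dots,U_l)$ has the copula as its distribution function, the interpolation is $\overline F(f,g)=\mathbb E\,F(X^1,X^2)$, where for $j\in J_k$,*
$$X^1_j=1\iff U_k\le f_j,\qquad X^2_j=1\iff U_k>1-g_j.\tag{9}$$

**Proof.** If $\widetilde L$ has a monotone interpolation, so does its projection $L$. If $L$ has one, it is median by Lemma 4. It contains $\mathbf 0$ and $\mathbf 1$, so all its links are positive. Hence it is of the form $\mathcal D(P)$, and it is distributive.

Let $L$ be distributive, and reflect the second copy of $J$ by putting $w:=\mathbf 1-v^2$. Then $\widetilde L$ is defined by three conditions: $v^1$ is nonincreasing, $w$ is nondecreasing, and $v^1\le w$. This is a system $\mathcal D(P)$, namely the distributive lattice constructed by Kalman [9]. The components of $P$ are the sets $\{j^1,j^2\mid j\in J_k\}$, and none is a singleton. So the admissible functions are the copulas. Undoing the reflection in $\mathcal C(P)$ and in (7) gives the result. ∎

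**Remark 1.** For a regular mosaic, the natural extension of [7] is defined at those $(f,g)$ for which $f$ or $g$ vanishes on each $J_k$. There it equals $\int_0^1F(1_{\{f\ge t\}},1_{\{g\ge t\}})\,dt$. If $l=1$, it is the restriction of (9).

If $l\ge2$, it is not the restriction of any monotone interpolation on $Q(\widetilde L)$. Indeed, take $i\in J_1$ and $j\in J_2$. By locality, such an interpolation would have $X^1_i=X^1_j$ whenever $f_i=f_j=\frac12$, and $X^1_i=X^2_j$ whenever $f_i=g_j=\frac12$. At $f=g=\frac12\mathbf 1$, we would get $X^1_j=X^2_j=1$ with probability $\frac12$, which is impossible.

### 5.2 Three or more poles

**Theorem 5.** *Let $L$ be a finite lattice and $r\ge3$. Then $L^{[r]}$ has a monotone interpolation if and only if $L$ is distributive and $\widetilde L$ is a regular mosaic. In that case the monotone interpolation is unique.*

**Proof.** Suppose that $L$ is distributive and that each $J_k$ has a least element. Then $L^{[r]}=\prod_k\mathcal D(J_k)^{[r]}$. Two nonzero elements of $\mathcal D(J_k)$ are never disjoint. So the $k$-th factor consists of $r$ copies of $\mathcal D(J_k)$ glued at their bottom, which is a garland on a star. Coordinates in different copies miss $11$, so this garland is connected and has a tripod. Theorems 1 and 3 give existence and uniqueness.

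Conversely, suppose that $L^{[r]}$ has a monotone interpolation. Then so does $L$, which is therefore distributive. Assume that some $J_k$ has no least element. Then some $b\in J_k$ lies above two distinct minimal elements $a,c$. Otherwise comparable elements would lie above the same unique minimal element, and this would be the least element of $J_k$.

Since $a\wedge c=\bot$, the projection of $L^{[r]}$ on $\{a^2,a^3,b^1,c^1\}$ consists of exactly the seven vectors satisfying
$$v_{a^2}+v_{a^3}+v_{b^1}\le1,\qquad v_{b^1}\le v_{c^1}.$$
Reflecting $c^1$ gives (O3), which contradicts Theorem 1. ∎

### 5.3 Examples

Take first $L=2^N$. With two poles, there is one monotone interpolation for each $n$-copula. With $r\ge3$ poles, $L^{[r]}$ is the set $\{0,\dots,r\}^N$, and the only monotone interpolation is the multilinear one:
$$\overline F(f)=\sum_{\xi\in\{0,\dots,r\}^N}F(\xi)\prod_{i\in N}f_i^{(\xi_i)}.$$
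Here $f_i^{(q)}$ is the coordinate of $f$ at $i^q$, and $f_i^{(0)}:=1-\sum_{q\ge1}f_i^{(q)}$. At every interior point, it uses all $(r+1)^n$ values of $F$.

Take now the distributive lattice with $J=\{a,b,c\}$, where $a<b$ and $c<b$. This is the example of a non-regular bipolar extension given in [7]. By Theorem 5, $L^{[3]}$ has no monotone interpolation. By Theorem 4, $\widetilde L$ has exactly one, since $l=1$. For $f_a=0.5$, $g_c=0.8$ and all other coordinates zero, (9) gives
$$\overline F(f,g)=0.2\,F(a,\bot)+0.3\,F(a,c)+0.5\,F(\bot,c).$$
The element $(a,c)$ appearing here lies in none of the tiles of [7].

## 6 Concluding remarks

We have shown that, on a full-dimensional set system, monotone interpolation by convex weights is possible exactly for reflections of products of garlands. On each connected factor the interpolation is forced, and it is a sum of Choquet integrals along a tree. The only freedom lies in the dependence between the factors that have no tripod.

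Both standing assumptions matter. Without full dimension, monotonicity may be vacuous, as it is for a family of sets of equal size. With negative weights, more systems qualify. For instance, the part $v_c=0$ of (O3) is a product of two garlands. Interpolating on that part and adding $f_c\big(F(1_c)-F(\mathbf 0)\big)$ gives a linear extension operator on (O3) which preserves monotonicity and affine functions. We leave open the classification for signed weights.
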